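# Spectral density estimation under noisy quantum graph access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liao and Yang recently showed that estimating the spectral density of a graph to Wasserstein-1 error $\varepsilon$ takes $2^{\Theta(1/\varepsilon)}$ classical local queries but only $\mathrm{poly}(1/\varepsilon)$ quantum ones. We ask how much coherence this speedup requires. Suppose that the address of each quantum query is measured with probability $p$, while all other operations are perfect. We prove that on bounded-degree graphs the query complexity is $2^{\Theta(p/\varepsilon+\log(1/\varepsilon))}$, uniformly in $p\in[0,1]$. A polynomial algorithm therefore exists exactly when $p=O(\varepsilon\log(1/\varepsilon))$.

We also consider algorithms that must measure all their qubits after every $q$ coherent queries. Here there is a threshold: $q=C/\varepsilon$ allows $\widetilde O(\varepsilon^{-3})$ queries in total, while $q=c/\varepsilon$ forces $2^{\Omega(1/\varepsilon)}$. Both lower bounds hold on cubic graphs.

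## 1. Introduction

The spectral density of a graph can be estimated with a number of local queries that does not depend on the size of the graph. The dependence on the accuracy is exponential for classical queries and polynomial for quantum queries [CKSV18, LLY26]. The quantum algorithm, however, keeps a vertex in superposition through a long sequence of calls to the memory that stores the graph. If that memory occasionally leaks the address it was asked for, how much of the speedup remains? Can error correction around the memory recover the rest?

Let $G$ be a simple unweighted graph on $n$ vertices, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $N_G=D_G^{-1/2}A_GD_G^{-1/2}$. Its spectral density is
$$\rho_G=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.$$
An *$\varepsilon$-estimator* outputs a probability measure $\widehat\rho$ with $W_1(\widehat\rho,\rho_G)\le\varepsilon$, with probability at least $2/3$.

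### 1.1. Noisy quantum local access.

Cohen-Steiner, Kong, Sohler and Valiant [CKSV18] gave a classical $\varepsilon$-estimator with $2^{O(1/\varepsilon)}$ queries. Lower bounds for random-walk access were proved in [JMSS23, PWYY26]. Li, Liao and Yang [LLY26] proved a $2^{\Omega(1/\varepsilon)}$ lower bound for all classical local algorithms, using graphs of degree $\Theta(1/\varepsilon)$. For quantum queries they obtained the bounds $\widetilde O(\varepsilon^{-3})$ and $\widetilde\Omega(\varepsilon^{-4/3})$.

We connect these two models by the dephasing noise studied in [HLS24, Ros23]. In a *$p$-noisy query*, the address register is measured with probability $p$, independently of everything else. Thus $p=0$ is quantum local access and $p=1$ is classical local access. Memory and computation between queries are noiseless and unrestricted.

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ such that, for all $p\in[0,1]$ and $0<\varepsilon<\varepsilon_0$, every $\varepsilon$-estimator for cubic graphs makes at least*
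$$c\cdot\max\{1/\varepsilon,\ 2^{cp/\varepsilon}\}$$
*$p$-noisy queries. This holds even if the algorithm is told which queries were measured and with what outcomes.*

The exponent is attained by an algorithm that receives no such information. Its cost depends on how quickly one can locate a vertex in the list of a given neighbor. We say that the oracle *has reverse ports* if a neighbor query also returns this position.

**Theorem 2.** *For known $p\le 1/2$, there is an $\varepsilon$-estimator making $\widetilde O(r\varepsilon^{-3})\cdot 2^{O(pr/\varepsilon)}$ $p$-noisy queries, where*

- *$r=O(1)$ on bounded-degree graphs, and on all graphs if the oracle has reverse ports;*
- *$r=O(\log(1/\varepsilon))$ on all graphs with sorted adjacency lists;*
- *$r=O(1/\varepsilon)$ on all graphs with arbitrary lists.*

For $p>1/2$ one can use the classical algorithm of [CKSV18], which the noise does not affect. Hence, for every fixed degree bound $\Delta\ge3$, the optimal number $Q$ of queries satisfies
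$$\log Q=\Theta\big(p/\varepsilon+\log(1/\varepsilon)\big)\qquad\text{uniformly in }p\in[0,1].$$
Theorem 1 remains true with sorted lists and reverse ports. So the same formula holds for all graphs when the oracle has reverse ports. Table 1 collects the bounds.

| Access | Queries | Graphs | Reference |
|---|---|---|---|
| Classical | $2^{O(1/\varepsilon)}$ | all | [CKSV18] |
| Classical | $2^{\Omega(1/\varepsilon)}$ | degree $\Theta(1/\varepsilon)$ | [LLY26] |
| Noiseless quantum | $\widetilde O(\varepsilon^{-3})$ | all | [LLY26] |
| $p$-noisy | $\Omega(2^{cp/\varepsilon})$ | cubic | Theorem 1 |
| $p$-noisy | $\widetilde O(\varepsilon^{-3})\,2^{O(p/\varepsilon)}$ | bounded degree | Theorem 2 |
| Runs of length $c/\varepsilon$ | $2^{\Omega(1/\varepsilon)}$ | cubic | Theorem 3 |
| Runs of length $C/\varepsilon$ | $\widetilde O(\varepsilon^{-3})$ | bounded degree | Theorem 3 |

*Table 1. Spectral density estimation with $W_1$ error $\varepsilon$.*

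### 1.2. Short coherent runs.

Coherence can also be limited by a hard cutoff. A *$q$-hybrid algorithm* is a sequence of runs. Each run makes at most $q$ noiseless quantum queries and any number of classical queries, and then measures all its qubits. The circuit for the next run is chosen from the classical data collected so far.

Theorems 1 and 2 might suggest a cost of $2^{\Theta(1/(q\varepsilon))}$. In fact, short runs improve the classical exponent by at most a constant factor.

**Theorem 3.** *There is a constant $c>0$ such that, for small $\varepsilon$ and $q\le c/\varepsilon$, every $q$-hybrid $\varepsilon$-estimator for cubic graphs makes $2^{\Omega(1/\varepsilon)}$ queries. For each degree bound there is a constant $C$ such that $q\ge C/\varepsilon$ allows $\widetilde O(\varepsilon^{-3})$ queries.*

### 1.3. Model comparison.

Some kinds of oracle noise can be corrected. If a query is skipped with constant probability, the speedup for search disappears [RS08], but every quantum algorithm can be protected with polynomial overhead [LMP24]. Shen and Choi [SC26] study the distillation of oracles under independent noise on each qubit.

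For address dephasing, lower bounds are known for search and collision finding [Ros23, HLS24], where the speedup at stake is polynomial. Agarwal, Rao and Song [ARS26] give general bounds through fractional block sensitivity, a measure that is at most quadratic in the noiseless complexity. The exponential separation of [CCHL23] concerns circuits in which every gate is noisy. Our proof shows that address dephasing alone can force an exponential overhead.

**Theorem 4.** *Let $p\le1/2$. Every partial Boolean function with a $q$-query quantum algorithm can be computed with $O(q)\cdot2^{O(pq)}$ $p$-noisy queries. For every large $q$, some such function requires $\Omega(2^{cpq})$ $p$-noisy queries, where $c>0$ is an absolute constant.*

The closest earlier argument is due to Sun and Zheng [SZ19]. They composed a variant of Simon's problem with parity, proved an exponential lower bound for runs of one query, and conjectured an extension to longer runs. We use the same composition, and Proposition 13 gives such an extension for every outer function. Oracle separations for bounded circuit depth appear in [CCL20, CM20].

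Our other ingredients are Simon's collision argument [Sim97], clock constructions for matrix functions [MS24, JLSWZ26], and the Fourier view of queries [BBCMW01, Zha19]. Parities along cycles also appear in the quantum lower bound of [LLY26]. The main new step is the classical simulation in Lemma 6.

### 1.4. AI disclaimer.

This paper, including its proofs, was written by an AI model.

## 2. Preliminaries

### 2.1. Some basic definitions

We use the dual form of the Wasserstein distance,
$$W_1(\mu,\nu)=\sup_{\mathrm{Lip}(\varphi)\le1}\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big|.$$
The Chebyshev polynomials are defined by $T_j(\cos\theta)=\cos j\theta$. For a function $f:\mathbb F_2^k\to\mathbb R$, let $D_f$ be the diagonal matrix of its values, and let $\widehat f(u)=\mathbb E_x f(x)(-1)^{u\cdot x}$. The orthogonal Walsh–Hadamard matrix is denoted by $H$. The $(x,y)$ entry of $HD_fH$ is $\widehat f(x+y)$.

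### 2.2. Noisy queries.

We use the degree, neighbor and pair oracles of [LLY26]. An *address* $a$ specifies the type of query and its arguments, and the oracle XORs the answer into a second register. There is also an idle address $\bot$, on which the oracle does nothing. Let $\Pi_a$ be the projector onto address $a$.

A $p$-noisy query applies the oracle and then the instrument with Kraus operators
$$E_*=\sqrt{1-p}\,I,\qquad E_a=\sqrt p\,\Pi_a .$$
The query is *heralded* if the algorithm learns which operator acted. An algorithm can ignore this information, so lower bounds for heralded queries also hold for unheralded ones.

Measuring the address commutes with the oracle. This has two consequences. First, a classical query, whose address has already been measured, is unaffected by the noise. Second, a heralded query can simulate one with larger $p$, by making additional measurements at random.

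## 3. An exponential lower bound under noisy access

The proof of Theorem 1 has three steps. We first give a classically hard problem whose answer is a normalized trace. We then split each input bit into $\Theta(1/\varepsilon)$ shares, and show that noisy queries to the shares can be simulated by classical queries to the bits. Finally, we place the shares on the edges of a cubic graph whose spectral density determines the trace.

### 3.1. A commutation problem

Let $k=2\ell$ and $K=2^k$. For $f,g:\mathbb F_2^k\to\{\pm1\}$, put
$$W=(HD_gH\,D_f)^2,\qquad \tau(f,g)=\frac{\operatorname{tr}W}{K}.$$
We use two input distributions.

- In $\mathcal D_1$, choose a uniform $\ell$-dimensional subspace $C\subseteq\mathbb F_2^k$. Then choose independently a uniform $f$ that is constant on cosets of $C$ and a uniform $g$ that is constant on cosets of $C^\perp$.
- In $\mathcal D_0$, the functions $f$ and $g$ are uniform and independent.

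**Lemma 5.** *Under $\mathcal D_1$ we always have $\tau=1$. Under $\mathcal D_0$ we have $\Pr[\tau>1/2]\le4\cdot2^{-\ell}$. The acceptance probabilities of a randomized $Q$-query algorithm under the two distributions differ by at most $Q^22^{-\ell}/2$.*

*Proof.* Under $\mathcal D_1$, the transform $\widehat g$ is supported on $C$. Hence $f(x)=f(y)$ whenever the $(x,y)$ entry of $HD_gH$ is nonzero. The involutions $HD_gH$ and $D_f$ therefore commute, and $W=I$.

For any $f$ and $g$,
$$\tau=\sum_u\widehat g(u)^2\;\mathbb E_x f(x)f(x+u).$$
Under $\mathcal D_0$ and for $u\ne0$, the last factor is an average of $K/2$ independent signs. Since $\sum_u\widehat g(u)^2=1$ and $\mathbb E\,\widehat g(0)^2=1/K$, we obtain $\mathbb E|\tau|\le1/K+\sqrt{2/K}\le2\cdot2^{-\ell}$. Markov's inequality gives the second claim.

For the third claim, fix a deterministic algorithm that never repeats a query. Say that a transcript *collides* with $C$ if two queried points of $f$ differ by an element of $C$, or two queried points of $g$ differ by an element of $C^\perp$. Given $C$, each transcript without a collision has the same probability under both distributions. The total variation distance is thus at most the probability that a transcript from $\mathcal D_0$ collides with an independent $C$. A fixed nonzero vector lies in $C$ with probability at most $2^{-\ell}$, and the same holds for $C^\perp$. A union bound over pairs finishes the proof. ∎

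### 3.2. Classical simulation of noisy queries

Let $X$ be a finite set of *blocks*, and let $w\in\{\pm1\}^X$. Let $\mu_w$ be the uniform distribution on arrays of *shares* $z\in\{\pm1\}^{X\times[L]}$ satisfying
$$\prod_{t=1}^L z_{x,t}=w_x\qquad\text{for every }x\in X.$$
An oracle $O_z$ is *share-local* if each address $a$ is assigned one share, and the action of $O_z$ on the range of $\Pi_a$ depends only on that share. An address whose answer does not depend on $z$ is assigned an arbitrary share. We write $a\in x$ if the share of $a$ lies in block $x$.

The intuition is as follows. To learn about $w_x$, an algorithm must reach degree about $L/2$ in the shares of block $x$. Each step toward that degree reveals $x$ with probability $p$. Once $x$ is revealed, a classical simulator can simply query $w_x$.

**Lemma 6.** *Let $p<1$, $\ell\ge1$ and $L\ge2\ell+1$. Let $\mathcal A$ make at most $Q$ heralded $p$-noisy queries to a share-local oracle. There is a classical randomized algorithm $\mathcal S$ making at most $Q$ queries to $w$ such that, for every $w$,*
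$$\Big|\Pr_{z\sim\mu_w}[\mathcal A\text{ accepts }z]-\Pr[\mathcal S\text{ accepts }w]\Big|\le2Q(1-p)^{\ell/2}.$$

*Proof.* Defer the algorithm's own measurements, and pad it to exactly $Q$ queries. A *history* $h$ lists the noise outcomes so far, each of which is $*$ or an address. Before the next query, the algorithm applies a unitary $V_h$. Its unnormalized states satisfy
$$\psi_{h,e}(z)=E_eO_zV_h\psi_h(z).$$
At the end it accepts according to a projector $P_h$.

We regard these states as vector-valued multilinear polynomials on all of $\{\pm1\}^{X\times[L]}$. Fix $w$, and let $\mathbb E$ denote expectation under $\mu_w$. For a family $\phi=(\phi_h)$ indexed by histories of one length, put
$$\|\phi\|^2=\sum_h\mathbb E\|\phi_h(z)\|^2.$$
The recursion above defines a linear map $\mathcal E$ on families, and $\mathcal E$ preserves this seminorm.

Let $S(h)$ be the set of blocks $x$ such that some address $a\in x$ occurs in $h$. The remaining blocks are *hidden*.

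**Orthogonality.** Under $\mu_w$ the blocks are independent, and any $2\ell$ shares of one block are independent uniform signs. Suppose that a polynomial $u$ has degree at most $\ell$ in each block of a set $Y\subseteq X$. Expand it as
$$u=\sum_{J\subseteq Y\times[L]}\chi_J\,u_J,$$
where $\chi_J$ is the product of the shares in $J$, and $u_J$ depends only on blocks outside $Y$. Then
$$\mathbb E\|u\|^2=\sum_J\mathbb E\|u_J\|^2. \tag{1}$$
In particular, this quantity does not depend on $w|_Y$.

**Truncation.** Let $\psi^i$ be the true family after $i$ queries, and put $\phi^0=\psi^0$. Obtain $\phi^{i+1}$ from $\mathcal E\phi^i$ by deleting every monomial that has degree $\ell$ in some hidden block. This operation does not depend on $w$.

A query raises the degree in any block by at most one. By induction, $\phi^i$ has degree at most $\ell-1$ in each hidden block, and $\mathcal E\phi^i$ has degree at most $\ell$. By (1), the deleted part is orthogonal to the retained part. Hence $\|\phi^i\|\le1$. Writing $\eta_i$ for the squared norm of the deleted part, the triangle inequality gives
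$$\|\psi^Q-\phi^Q\|\le\sum_{i<Q}\sqrt{\eta_i}. \tag{2}$$

**A potential function.** Put $\kappa=1/(1-p)$. Let $\omega(0)=0$ and $\omega(j)=\kappa^j$ for $j\ge1$. Then $\omega$ is nondecreasing and $\omega(j+1)\le\kappa\,\omega(j)+\kappa$.

For a block $x$, expand $u=\sum_{J\subseteq[L]}\chi_{x,J}\,u_{x,J}$ in the shares of that block only, and define
$$\Phi_x(u)=\sum_{J\subseteq[L]}\omega(|J|)\,\mathbb E\|u_{x,J}\|^2,\qquad \Phi(\phi)=\sum_h\sum_{x\notin S(h)}\Phi_x(\phi_h).$$
We have $\Phi_x(u)=\sum_a\Phi_x(\Pi_au)$. Moreover, $\Phi_x$ is unchanged by a unitary that does not depend on block $x$.

Now let a unitary $V$ depend only on $z_{x,t}$, and let $u$ have degree at most $\ell$ in block $x$. For each $J\not\ni t$, the quantity
$$\mathbb E\|u_{x,J}\|^2+\mathbb E\|u_{x,J\cup\{t\}}\|^2=\frac12\sum_{s=\pm1}\mathbb E\|u_{x,J}+s\,u_{x,J\cup\{t\}}\|^2$$
is unchanged when $u$ is replaced by $Vu$. This mass has weight at least $\omega(|J|)$ in $\Phi_x(u)$ and at most $\omega(|J|+1)$ in $\Phi_x(Vu)$. Summing over $J$ and using (1),
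$$\Phi_x(Vu)\le\kappa\,\Phi_x(u)+\kappa\,\mathbb E\|u\|^2. \tag{3}$$

Fix a history $h$ and a hidden block $x$, and put $u_a=\Pi_aV_h\phi^i_h$. If $a\notin x$, the block stays hidden whether or not the address is measured. If $a\in x$, it stays hidden only under the outcome $*$. So the total contribution of $x$ to the potential of the children of $h$ is
$$\sum_{a\notin x}\Phi_x(u_a)+(1-p)\sum_{a\in x}\Phi_x(O_zu_a)\ \le\ \Phi_x(\phi^i_h)+\sum_{a\in x}\mathbb E\|u_a\|^2,$$
where we used (3) and $(1-p)\kappa=1$. Each address belongs to one block. Summing over $x$ and $h$ therefore gives
$$\Phi(\mathcal E\phi^i)\le\Phi(\phi^i)+1.$$

By (1), the potential of $\mathcal E\phi^i$ is a weighted sum over its monomials in the hidden shares. Every deleted monomial has weight at least $\kappa^\ell$. Hence
$$\Phi(\phi^{i+1})\le\Phi(\phi^i)+1-\kappa^\ell\eta_i.$$
Since $\Phi(\phi^0)=0$ and $\Phi\ge0$, we obtain $\sum_i\eta_i\le Q\kappa^{-\ell}$. By (2) and Cauchy–Schwarz,
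$$\|\psi^Q-\phi^Q\|\le Q(1-p)^{\ell/2}. \tag{4}$$

**The simulator.** Let $\pi(h)=\mathbb E\|\phi_h\|^2$ be the weight of history $h$ in the truncated process. Then $\sum_e\pi(h,e)\le\pi(h)$. Both $\phi_h$ and its children $\phi_{h,e}$ have degree at most $\ell$ in every block outside $S(h)$. By (1), all these weights are determined by $w|_{S(h)}$.

The simulator keeps a history $h$ and knows $w|_{S(h)}$. It moves to $(h,e)$ with probability $\pi(h,e)/\pi(h)$, and rejects with the remaining probability. If $e$ is an address in block $x$, it queries $w_x$. After $Q$ steps it accepts with probability $\mathbb E\|P_h\phi_h\|^2/\pi(h)$, which is again determined by $w|_{S(h)}$.

Its acceptance probability is $\sum_h\mathbb E\|P_h\phi^Q_h\|^2$. That of $\mathcal A$ is the same expression with $\psi^Q$. They differ by at most $2\|\psi^Q-\phi^Q\|$, and (4) completes the proof. ∎

We apply the lemma to $w=(f,g)$, with blocks $X=\{1,2\}\times\mathbb F_2^k$ and $L=2\ell+1$. Write $\tau(z)$ for the value of $\tau$ on the functions encoded by $z$.

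**Proposition 7.** *Let $\ell\ge7$ and $p\le1/2$. Suppose that an algorithm makes $Q$ heralded $p$-noisy queries to a share-local oracle. Suppose that it accepts with probability at least $3/5$ when $\tau(z)=1$, and at most $2/5$ when $\tau(z)\le1/2$. Then*
$$Q\ge\max\{\ell,\ (1-p)^{-\ell/2}/25\}.$$

*Proof.* Draw $w$ from $\mathcal D_1$ or $\mathcal D_0$, and then draw $z\sim\mu_w$. By Lemma 5, the two acceptance probabilities differ by at least $1/5-4\cdot2^{-\ell}\ge1/6$.

If $Q\le\ell$, all states have degree at most $\ell$. By (1), the acceptance probability then does not depend on $w$, a contradiction.

Put $\theta=Q(1-p)^{\ell/2}$. Lemmas 5 and 6, together with $1-p\ge1/2$, give
$$\tfrac16\le4\theta+Q^22^{-\ell}/2\le4\theta+\theta^2/2.$$
Hence $\theta\ge1/25$. ∎

### 3.3. Construction and spectrum of the hard instance.

Write $y\in\mathbb F_2^{k+1}$ as $y=(y_0,x)$, and let $H_c$ be the $2\times2$ Hadamard gate on coordinate $c$. We define $m=4(L+k)$ *rounds*. Round $j\in\mathbb Z_m$ has a coordinate $c_j$ and a sign function $\sigma_j(y)$. The rounds are grouped into phases.

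- An *$f$-phase* has $L$ rounds with $c_j=0$. Its $t$-th round has $\sigma_j(y)=z_{(1,x),t}$.
- A *$g$-phase* is defined in the same way from the shares $z_{(2,x),t}$.
- An *$H$-phase* has $k$ rounds with $\sigma_j=1$ and $c_j=1,\dots,k$.

Arrange the phases in the order $f,H,g,H,f,H,g,H$. The gate $H_0$ commutes with all other factors and occurs $4L$ times. Therefore
$$H_{c_{m-1}}D_{\sigma_{m-1}}\cdots H_{c_0}D_{\sigma_0}=I_2\otimes W. \tag{5}$$

Define a signed graph on the vertices $(j,s,y)\in\mathbb Z_m\times\{0,1\}\times\mathbb F_2^{k+1}$, with two kinds of edges.

- Join $(j,0,y)$ to $(j,1,y)$, with sign $\sigma_j(y)$.
- Join $(j,1,y)$ to both vertices $(j+1,0,y')$ for which $y'$ agrees with $y$ outside coordinate $c_j$. The sign is $(-1)^{y_{c_j}y'_{c_j}}$.

Let $G_z$ be its 2-lift. The vertices are the pairs $(v,b)$ with $b=\pm1$, and an edge $uv$ of sign $\sigma$ joins $(u,b)$ to $(v,\sigma b)$. Then $G_z$ is a simple cubic graph on $n=8mK$ vertices.

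Label the vertices lexicographically, with $b$ last, and sort the adjacency lists. The three neighbors of a vertex already differ before the coordinate $b$, so the ports and reverse ports do not depend on $z$. Each degree, neighbor or pair query depends on at most one share. The oracle of $G_z$ is thus share-local.

Put $\xi(\lambda)=(9\lambda^2-3)/(2\sqrt2)$, and define
$$\varphi(\lambda)=\begin{cases}(1-\xi(\lambda)^2)\,T_m(\xi(\lambda)),&|\xi(\lambda)|\le1,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 8.** *The function $\varphi$ is $9m$-Lipschitz. There is a number $\beta$, independent of $z$, such that*
$$\int\varphi\,d\rho_{G_z}=\beta+\frac{\tau(z)}4.$$

*Proof.* On $[-1,1]$, the derivative of $(1-\xi^2)T_m(\xi)$ has absolute value at most $m+2$, and the function vanishes at $\pm1$. On the support of $\varphi$ we have $|\lambda|\le1$, so $|\xi'(\lambda)|\le9/\sqrt2$. Since $m\ge5$, the Lipschitz bound follows.

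Split functions on $G_z$ into those even and odd in $b$. The adjacency matrix becomes $A^+\oplus A^-$, where $A^+$ is the unsigned and $A^-$ the signed adjacency matrix of the base graph. The contribution of $A^+$ does not depend on $z$, and we call it $\beta$.

Let $D=\bigoplus_jD_{\sigma_j}$. Let $P$ be the orthogonal matrix that sends layer $j$ to layer $j+1$ by $H_{c_j}$. The block of $A^-$ from side $s=0$ to side $s=1$ is $M=D+\sqrt2P^\top$. With $U=PD$, we get
$$M^\top M=3I+\sqrt2\,(U+U^\top).$$
Each eigenvalue $e^{i\theta}$ of $U$ therefore gives two eigenvalues $\pm\lambda$ of $A^-/3$, with $\xi(\lambda)=\cos\theta$. Hence
$$\operatorname{tr}\varphi(A^-/3)=2\sum_\theta\sin^2\theta\cos m\theta=\operatorname{tr}U^m-\tfrac12\operatorname{tr}U^{m+2}-\tfrac12\operatorname{tr}U^{m-2}.$$
The matrix $U$ shifts the layer by one, so the last two traces vanish. The $m$ diagonal blocks of $U^m$ are cyclic rearrangements of (5). Thus $\operatorname{tr}U^m=2mK\tau(z)$, and we divide by $n=8mK$. ∎

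*Proof of Theorem 1.* Take $\ell=\lfloor1/(3000\varepsilon)\rfloor$, which is at least $7$ for small $\varepsilon$. Then $m=16\ell+4\le20\ell$, so $9m\varepsilon<1/16$.

Run the estimator on $G_z$, and accept if $\int\varphi\,d\widehat\rho>\beta+3/16$. Whenever the estimator succeeds, Lemma 8 shows that this test accepts for $\tau(z)=1$ and rejects for $\tau(z)\le1/2$. For $p\le1/2$, Proposition 7 gives
$$Q\ge\max\{\ell,\ (1-p)^{-\ell/2}/25\}\ge\max\{\ell,\ 2^{p\ell/2}/25\}. \tag{6}$$
This argument needs only success probability $3/5$. For $p>1/2$, simulate the algorithm with $1/2$-noisy queries. The first inequality in (6) then gives $Q\ge\max\{\ell,2^{\ell/2}/25\}$. ∎

## 4. A matching algorithm

We estimate Chebyshev moments by Hadamard tests on a quantum walk. The tests are arranged so that the noise multiplies their means by a known factor.

### 4.1. A Hadamard test with noisy queries.

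**Lemma 9.** *Let $V$ be a unitary circuit with $t$ noiseless queries, and let $|\psi\rangle$ be a known state. With $t$ unheralded $p$-noisy queries one can sample $Y\in\{\pm1\}$ with*
$$\mathbb EY=(1-p)^t\operatorname{Re}\langle\psi|V|\psi\rangle.$$

*Proof.* We may assume that $V$ never uses the address $\bot$. Indeed, an idle query can be replaced by a query to a fixed address with the answer register in uniform superposition.

Prepare a control qubit in $|+\rangle$ and apply $V$ on the branch where it equals $1$. On the other branch, send $\bot$ to the oracle at every query. Finally, measure the control in the $|\pm\rangle$ basis.

The mean outcome depends only on the off-diagonal block of the density matrix with respect to the control. At each query the two branches occupy disjoint sets of addresses. Measuring the address therefore annihilates this block. So each query multiplies it by $1-p$, relative to the noiseless test. ∎

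### 4.2. Chebyshev moments from the walk.

Fix $\Delta$, let $V'=\{v:1\le d_v\le\Delta\}$, and let $B$ be $N_G$ with all rows and columns outside $V'$ set to zero. Write $\rho_B$ for its empirical spectral distribution. The truncation lemma of [LLY26] states that
$$W_1(\rho_G,\rho_B)\le\sqrt{2/\Delta}.$$
If a degree bound is promised and is at most $\lceil32/\varepsilon^2\rceil$, we let $\Delta$ be that bound, and then $B=N_G$. Otherwise we take $\Delta=\lceil32/\varepsilon^2\rceil$. In both cases the error is at most $\varepsilon/4$.

Consider states $|v,i,b\rangle$ with $v\in V'$, $i\in[d_v]$ and $b\in\{0,1\}$. Let $u$ be the $i$-th neighbor of $v$. If $u\in V'$, define $R|v,i,b\rangle=|u,i',b\rangle$, where $i'$ is the position of $v$ in the list of $u$. Otherwise define $R|v,i,b\rangle=|v,i,1-b\rangle$. Put
$$|p_v\rangle=\frac1{\sqrt{d_v}}\sum_i|v,i,0\rangle,\qquad S=2\sum_{v\in V'}|p_v\rangle\langle p_v|-I.$$
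The product $SR$ is a truncated form of Szegedy's walk [Sze04], as in [LLY26].

**Lemma 10.** *For $v\in V'$ we have $\langle p_v|(SR)^j|p_v\rangle=T_j(B)_{vv}$. The operator $SR$ can be implemented exactly with $O(r)$ queries, where $r$ is as in Theorem 2.*

*Proof.* Let $\Psi$ be the isometry $|v\rangle\mapsto|p_v\rangle$, and restrict $B$ to $V'$. Then $\Psi^\top R\Psi=B$ and $S\Psi=\Psi$. It follows that $(SR+RS)\Psi=2\Psi B$. Since $RS=(SR)^{-1}$, the Chebyshev recurrence gives
$$\big((SR)^j+(SR)^{-j}\big)\Psi=2\Psi\,T_j(B).$$
The matrix $SR$ is real and orthogonal, so the first claim follows.

The reflection $S$ uses $O(1)$ degree queries. The map $R$ is an involution on basis states. We can implement it by computing the image into a fresh register, and then using the image to erase the input. It remains to find $i'$. This costs $O(1)$ queries with reverse ports, and $O(\log\Delta)$ queries by binary search in a sorted list. In general it costs $O(\sqrt\Delta)$ queries, by exact search for the unique match in a list padded to length $\Delta$ [BHMT02]. ∎

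### 4.3. Recovering the density

We use the moment-matching bound of [MMRS25, Theorem 1].

**Lemma 11.** *There is an absolute constant $C_0$ such that, for all probability measures $\mu,\nu$ on $[-1,1]$ and all $J\ge1$,*
$$W_1(\mu,\nu)\le\frac{C_0}J+C_0\Bigg(\sum_{j=1}^J\frac1{j^2}\Big(\int T_j\,d\mu-\int T_j\,d\nu\Big)^2\Bigg)^{1/2}.$$

*Proof of Theorem 2.* Let $J=\lceil4C_0/\varepsilon\rceil+1$ and $\gamma_j=\int T_j\,d\rho_B$. Let $t_j=O(rj)$ be the number of queries in the circuit for $(SR)^j$.

Sample a uniform vertex $v$ and query its degree classically. If $v\notin V'$, return $T_j(0)$. Otherwise apply Lemma 9 to $(SR)^j$ and $|p_v\rangle$, and return $(1-p)^{-t_j}Y$. By Lemma 10, the result has mean $\gamma_j$. Its absolute value is at most
$$\Lambda=(1-p)^{-t_J}=2^{O(pr/\varepsilon)}.$$

Let $\widehat\gamma_j$ be the average of $M_j=\lceil C_1\Lambda^2\log J/(j\varepsilon^2)\rceil$ such samples. Then
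$$\mathbb E\sum_{j\le J}\frac{(\widehat\gamma_j-\gamma_j)^2}{j^2}\le\sum_{j\le J}\frac{\varepsilon^2}{C_1\,j\log J}=O(\varepsilon^2/C_1).$$
For a large constant $C_1$, the sum on the left is at most $(\varepsilon/4C_0)^2$ with probability at least $2/3$.

Output a probability measure $\widehat\rho$ on $[-1,1]$ whose Chebyshev moments are closest to $(\widehat\gamma_j)$ in this weighted norm. By Carathéodory's theorem, $J+1$ atoms suffice. On the event above, its moments are within $\varepsilon/(2C_0)$ of those of $\rho_B$ in that norm. Lemma 11 gives $W_1(\widehat\rho,\rho_B)\le3\varepsilon/4$, and hence $W_1(\widehat\rho,\rho_G)\le\varepsilon$.

The number of queries is $\sum_{j\le J}M_j\cdot O(rj)=\widetilde O(r\varepsilon^{-3})\,\Lambda^2$. ∎

## 5. A lower bound for short coherent runs

### 5.1. Restarting a run.

A hybrid algorithm can tolerate heralded noise by repeating the runs that the noise damages.

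**Lemma 12.** *Let $p<1$. A $q$-hybrid algorithm with at most $Q$ queries and success probability $2/3$ can be simulated with at most $15(1-p)^{-q}Q$ heralded $p$-noisy queries and success probability $3/5$.*

*Proof.* Repeat each run, from its classical starting data, until none of its quantum queries is measured. Its classical queries are unaffected by the noise. An attempt is undisturbed with probability at least $(1-p)^q$, independently of the quantum state. An undisturbed attempt has the correct output distribution.

The expected total number of queries is thus at most $(1-p)^{-q}Q$. Stop the simulation if it would exceed $15$ times this value. By Markov's inequality, this loses at most $1/15$ in success probability. ∎

*Proof of Theorem 3.* Apply Lemma 12 with $p=1/2$, followed by the first inequality in (6). We obtain
$$15\cdot2^qQ\ge2^{\ell/2}/25,\qquad\ell=\lfloor1/(3000\varepsilon)\rfloor.$$
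For $q\le\ell/4$ this gives $Q=2^{\Omega(1/\varepsilon)}$. For the upper bound, use the algorithm of Theorem 2 with $p=0$. Each Hadamard test is a separate run with $O(1/\varepsilon)$ queries. ∎

### 5.2. Consequences for general query problems.

*Proof of Theorem 4.* Let $V$ be a $q$-query circuit for the function, and let $Z$ be the Pauli operator on its output qubit. Apply Lemma 9 to $V^\dagger ZV$. The mean outcome has absolute value at least $(1-p)^{2q}/3$, and its sign gives the answer. So $O((1-p)^{-4q})$ repetitions suffice.

For the lower bound, consider deciding whether $\tau(z)=1$ or $\tau(z)\le1/2$, given the bits of $z$. A noiseless Hadamard test for $W$ on a uniform basis state has mean $\tau(z)$ and uses $4L$ queries. The problem therefore has an $O(\ell)$-query quantum algorithm. Proposition 7 gives the claim, with $\ell=\Theta(q)$. ∎

The same tools give the extension of [SZ19] mentioned in Section 1.3.

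**Proposition 13.** *There is a constant $C$ with the following property. Let $F$ be a partial Boolean function of randomized query complexity $\mathrm R\ge1$, let $q\ge1$, and let $L\ge Cq\log(2\mathrm R)$. Then every $q$-hybrid algorithm for $F\circ\mathrm{XOR}_L$ makes $\Omega(\mathrm R)$ queries.*

*Proof.* Suppose that the algorithm makes $Q\le\mathrm R$ queries. Take $p=1/(2q)$, so that $(1-p)^{-q}\le2$. Lemma 12 gives a noisy algorithm with at most $30Q$ queries. Apply Lemma 6 with $\ell=\lfloor(L-1)/2\rfloor$. The simulation error is at most $60\,\mathrm R\,e^{-\ell/(4q)}$, which is at most $1/20$ for large $C$. We obtain a classical algorithm for $F$ with $30Q$ queries and success probability at least $0.55$. Amplification gives $\mathrm R=O(Q)$. ∎

## 6. Discussion and open directions

On bounded-degree graphs, the quantum speedup for spectral density estimation requires $\Theta(1/\varepsilon)$ coherent queries in a row. Under dephasing, the cost is determined, up to constants in the exponent and polynomial factors, by the probability that so many queries all escape measurement. No error correction around the oracle improves on this.

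Two questions remain open. For unbounded degrees and arbitrary adjacency lists, our bounds leave the noise exponent between $p/\varepsilon$ and $p/\varepsilon^2$. The gap comes from the search for the reverse port, and we do not know whether that search can be avoided. Also, Theorem 3 limits the number of quantum queries in a run. It would be interesting to prove the same threshold when only the number of parallel query rounds is limited. The shares in our instance can be read in parallel, so this would need a different construction.
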